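\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}{\bar\Delta}
\newcommand{\pk}{\bar\Pi}

\begin{document}

\title{Exact Age Distributions and the Value of Constant Computation Times in Tandem Status Update Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In edge computing, a status update is often processed before it is sent. Zou, Ozel and Subramaniam model this by a bufferless computation server followed by a non-preemptive transmitter with one replacement buffer. They give expressions for the average age of information (AoI) and the average peak AoI under Poisson arrivals and exponential transmission times. We obtain the Laplace transforms of both ages under renewal arrivals and phase-type transmission times whose initial phase may depend on the packet's own computation time. In the Poisson--exponential case we correct the earlier expressions and settle the numerical observation that determinacy helps. For a given mean, constant computation time uniquely minimizes both metrics. Average AoI increases in the convex order of the computation time, whereas average peak AoI need not. In the same case, an operating point that is optimal for one metric is within a factor $(1+\sqrt3)/2$ of optimal for the other. Finally, for Poisson arrivals and any independent positive transmission time $S$ with $\gamma=\E[S^2]/\E^2[S]<\infty$, the worst-case factor lost in average AoI by making the computation time constant is $\sqrt{\gamma/8}+O(\gamma^{1/4})$.
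\end{abstract}

\section{Introduction}

Age of information (AoI) measures how old a receiver's knowledge of a remote source is. Its queueing analysis goes back to \cite{kaul}, and \cite{costa} introduced packet replacement into it. For a single server with one replacement buffer, \cite{inoue,kesidis} give age distributions when arrivals or services are memoryless, and \cite{champati} gives bounds when neither is. Phase-type single-server models are solved in \cite{akar}, and slotted first come first served queues with blocking in \cite{cao}. For tandem systems, \cite{chiariotti,sinha} study peak AoI, and \cite{gong} finds the average AoI of two exponential stages with zero-wait generation and replacement. In \cite{miguelez}, the effect of an upstream stage on average AoI is reduced to a correlation term. Reference \cite{talak} asks when determinacy minimizes age at a single server, and \cite{inoue} contains convex order comparisons for preemptive queues.

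We study the tandem of Zou, Ozel and Subramaniam \cite{zou}, in which an M/GI/1/1 computation queue feeds a GI/M/1/$2^*$ transmission queue. Their main result is a pair of closed form expressions for average AoI and average peak AoI. The extended version \cite{zou2} adds other packet management schemes, still for mean values, Poisson arrivals and exponential transmissions. On numerical evidence for Gamma computation times, \cite{zou} also reports that both metrics improve as the variance decreases, and that there is a tradeoff between them.

This paper goes beyond these results in three ways. First, Theorem~\ref{th:law} gives the distributions of AoI and peak AoI for renewal arrivals and phase-type transmission times that depend on the realized computation times. The second queue then has a non-renewal input correlated with its service times, which the single-server results above do not cover. Second, we solve the model of \cite{zou} and determine the role of variability in it. Theorem~\ref{th:mean} restores a correlation that \cite{zou,zou2} omit, and that can nearly double the average peak AoI. Theorem~\ref{th:cx} proves that constant computation is optimal for both metrics at all rates, although only average AoI is monotone in the convex order. Theorem~\ref{th:ratio} and Corollary~\ref{cor:trade} limit the tradeoff between the metrics to a factor of about $1.366$. Third, Theorem~\ref{th:gen} shows that the optimality of constant computation depends on the transmission law. For Poisson arrivals and independent transmission times of finite variance, it gives the worst-case loss in average AoI with a sharp leading constant.

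\section{The Tandem Queue Model}

Jobs arrive according to a renewal process at a computation server without a buffer. The $i$th admitted job enters at time $t_i$, which is its time stamp, and is computed for a time $P_i\ge0$. The $P_i$ are i.i.d.\ with mean $m$. The server then idles for a time $I_{i+1}>0$, until the first job that arrives strictly after the completion. We write
\[
X_i=P_{i-1}+I_i,\qquad G_i=I_i+P_i,\qquad \tau=\E[X_i]<\infty .
\]
Thus $X_i$ separates admissions and $G_i$ separates completions. At time $t_i+P_i$, packet $i$ reaches a non-preemptive transmitter. If the transmitter is busy, the packet takes the single buffer place and displaces any packet there.

The AoI $\Delta(t)$ is $t$ minus the latest time stamp at the receiver. Let $\Delta$ have its time-average distribution, and let $\Pi$ have the long-run distribution of its values just before deliveries. Their means are $\av$ and $\pk$. We write $\av(P)$ and $\pk(P)$ to show the computation time, so that $\av(m)$ refers to $P\equiv m$.

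When arrivals are Poisson with rate $\lambda$, the $I_i$ are exponential and independent of all the $P_i$. In that case we assume $\E[P^2]<\infty$, take generic independent $I$ and $P$, and put
\[
G=I+P,\qquad \tau=m+\frac1\lambda,\qquad A=m+\frac{\E[G^2]}{2\tau}.
\]

\subsection{Equivalent Tandem Queue}

We use the device of \cite{zou} that treats a displaced packet as delivered together with the packet finally sent in its place. Let $t_i'$ be the first time the receiver holds a packet of index at least $i$. Then
\[
T_i:=t_i'-t_i=P_i+W_i+S_i .
\]
Here $W_i$ is the remaining time of the transmission that packet $i$ finds in progress, or zero if there is none, and $S_i$ is the length of the next transmission to start.

On the possibly empty interval $[t_{i-1}',t_i')$, the age rises at unit rate from $T_{i-1}$ to $X_i+T_i$. Integrating over these intervals gives the standard identities \cite{kaul,inoue}
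\begin{equation}\label{eq:area}
\E[e^{-s\Delta}]=\frac{\E[e^{-sT_i}]-\E[e^{-s(X_i+T_i)}]}{s\tau},\qquad
\av=\frac{\E[X_iT_i]+\E[X_i^2]/2}{\tau}.
\end{equation}
The interval is nonempty exactly on the event $\mathcal F_i$ that packet $i$ finds the buffer empty. Hence
\begin{equation}\label{eq:peak}
\Pi\text{ is distributed as }X_i+T_i\text{ given }\mathcal F_i .
\end{equation}
Expectations refer to the stationary regime. We check below, for each class of transmission times, that the system regenerates.

\subsection{Dependence of Transmission Times on Computation Times}

Fix an invertible $d\times d$ subgenerator $\mathbf B$ with exit rates $\beta=-\mathbf B\mathbf 1$. In the \emph{phase-type model}, the transmission time of packet $i$ is the absorption time of an independent copy of this chain started in a phase $J_i\in[d]=\{1,\dots,d\}$. The pairs $(P_i,J_i)$ are i.i.d., independent of the job arrivals, and have an arbitrary joint law. A long computation can therefore shorten the transmission of that same packet. The triples $(P_i,J_i,I_{i+1})$ are i.i.d., since each admission is a renewal epoch.

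The \emph{basic model} is that of \cite{zou}: arrivals are Poisson and transmission times are independent exponentials of rate $\mu$. The stages are then linked only through their means, by $1/\mu=g(m)$ for a given function $g$.

\section{Evaluating AoI and Peak AoI}

\subsection{Distributions in the Phase-Type Model}

The second queue has state space $\{0\}\cup[d]\cup[d]^2$. State $0$ is the empty queue. In state $j$ a transmission is in phase $j$ and the buffer is empty. In state $(j,k)$ the buffer also holds a packet with initial phase $k$. We define the following matrices on this space.
\begin{itemize}
\item $\mathbf Q$ is the generator between packet arrivals. It moves $j\to j'$ and $(j,k)\to(j',k)$ at rate $\mathbf B_{jj'}$ for $j'\ne j$, and it moves $j\to0$ and $(j,k)\to k$ at rate $\beta_j$.
\item $\mathbf Q_s$ is $\mathbf Q$ with $s$ subtracted from every diagonal entry except that of state $0$.
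\item $\mathbf R_k$ is the transition matrix of the map $0\mapsto k$, $j\mapsto(j,k)$, $(j,k')\mapsto(j,k)$.
\item $\widehat{\mathbf R}_k$ is that of the map which sends $(j,k')\mapsto(j,k)$ and fixes the other states.
\item $\mathbf H$ is diagonal, with ones on $\{0\}\cup[d]$ and zeros elsewhere, and $\mathbf I$ is the identity.
\end{itemize}
With $(P,J,I)$ a copy of $(P_i,J_i,I_{i+1})$ and $\mathbf M\in\{\mathbf I,\mathbf H\}$, set
\begin{align*}
\mathbf C(s)&=\E\big[e^{-s(P+I)}e^{\mathbf QP}\mathbf R_Je^{\mathbf QI}\big],\\
\mathbf D(s)&=\E\big[e^{\mathbf Q_sP}\widehat{\mathbf R}_Je^{\mathbf Q_sI}\big],\\
\mathbf U_{\mathbf M}(s)&=\E\big[e^{-sP}e^{\mathbf QP}\mathbf M\mathbf R_Je^{\mathbf Q_sI}\big].
\end{align*}

Let $\xi_i$ be the state at the admission time $t_i$. It is a Markov chain with transition matrix $\mathbf C(0)$. Since $I>0$, every state leads to $0$ in one step with positive probability. The chain thus regenerates at $0$ and has a unique stationary row vector $\pi$. Moreover,
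\begin{equation}\label{eq:back}
\E[e^{-sX_i}\ind{\xi_i=\sigma}]=(\pi\mathbf C(s))_\sigma .
\end{equation}

Just after packet $i$ arrives, the queue holds one or two packets, and $t_i'$ is the time at which that many transmissions have ended. A later packet affects $t_i'$ only if it replaces the buffered packet before the first of two such transmissions ends. So if later arrivals act by $\widehat{\mathbf R}$ instead of $\mathbf R$, the modified process reaches $0$ exactly at $t_i'$.

Let $\mathbf z_\sigma(s)$ be the Laplace transform of the time the modified process needs to reach $0$ from state $\sigma$ at an admission epoch. Conditioning on one admission cycle gives
\begin{equation}\label{eq:z}
\mathbf z(s)=\mathbf D(s)\mathbf z(s),\qquad \mathbf z_0(s)=1 .
\end{equation}
For $s>0$ the solution is unique, because the restriction of $\mathbf D(s)$ to nonzero states has row sums at most $\E[e^{-sX_i}]<1$.

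Given the history up to $t_i$, the conditional means of $e^{-sT_i}$ and $e^{-sT_i}\ind{\mathcal F_i}$ are therefore the entries at $\xi_i$ of $\mathbf U_{\mathbf I}(s)\mathbf z(s)$ and $\mathbf U_{\mathbf H}(s)\mathbf z(s)$. Also, $\Pr[\mathcal F_i]=\pi\E[e^{\mathbf QP}]\mathbf H\mathbf 1>0$. Together with \eqref{eq:area}--\eqref{eq:back}, this proves the following.

\begin{theorem}\label{th:law}
In the phase-type model with renewal arrivals, for every $s>0$,
\[
\E[e^{-s\Delta}]=\frac{\pi(\mathbf I-\mathbf C(s))\mathbf U_{\mathbf I}(s)\mathbf z(s)}{s\tau},\qquad
\E[e^{-s\Pi}]=\frac{\pi\mathbf C(s)\mathbf U_{\mathbf H}(s)\mathbf z(s)}{\pi\E[e^{\mathbf QP}]\mathbf H\mathbf 1},
\]
where $\pi$ is the stationary vector of $\mathbf C(0)$ and $\mathbf z(s)$ solves \eqref{eq:z}.
\end{theorem}

\subsection{Average AoI in the Basic Model}

In the basic model we choose the time unit so that $\mu=1$. For general $\mu$, use $\mu P$ and $\lambda/\mu$ in the formulas and divide the resulting ages by $\mu$. Define
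\begin{equation}\label{eq:def}
a=\E[e^{-G}],\quad b=\E[Ge^{-G}],\quad p=\frac{a}{1-b},\quad h(y)=(1+py)e^{-y},\quad r=\E[Ph(G)].
\end{equation}
Since $(1+y)e^{-y}<1$ for $y>0$, we have $0<a\le p<1$. Also $b\le1/e$.

As in \cite{zou}, let $K_i\in\{(Id),(B)\}$ record whether packet $i$ finds the transmitter idle or busy. It finds it busy if no transmission ends during $G_i$, or if $K_{i-1}=(B)$ and the first of the two pending transmissions ends but the second does not. Given $I_i$, $P_i$ and the history up to the arrival of packet $i-1$, this has probability
\begin{equation}\label{eq:trans}
e^{-G_i}\big(1+G_i\ind{K_{i-1}=(B)}\big).
\end{equation}
Stationarity gives $\Pr[K_i=(B)]=p$, and then $\Pr[K_i=(B)\mid I_i,P_i]=h(G_i)$. In particular,
\[
\E[h(G)]=p,\qquad \E[P_i\ind{K_i=(B)}]=r .
\]
The function $h$ is strictly decreasing. Chebyshev's covariance inequality therefore gives
\begin{equation}\label{eq:cheb}
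r\le pm,\quad\text{with equality if and only if $P$ is constant.}
\end{equation}

On $\{K_i=(B)\}$, the wait $W_i$ is a unit exponential independent of the past. Using \eqref{eq:trans} and $X_i=P_{i-1}+I_i$, we get $\E[X_iW_i]=ma+br+\E[Ih(G)]$. Both $P_i$ and $S_i$ are independent of $X_i$, so \eqref{eq:area} becomes
\begin{equation}\label{eq:av}
\av=A+1+\frac{ma+br+\E[Ih(G)]}{\tau}.
\end{equation}

\subsection{Average Peak AoI in the Basic Model}

The event $\mathcal F_i$ fails exactly when $K_{i-1}=(B)$ and no transmission ends during $G_i$. This has probability $pa$. Since $X_i+T_i=P_{i-1}+G_i+W_i+S_i$,
\[
\E[X_i+T_i]=\tau+m+p+1,\qquad \E[(X_i+T_i)\ind{\mathcal F_i^c}]=ra+pb+2pa .
\]
We subtract, use $p-pb=a$, and divide by $1-pa$ to obtain
\begin{equation}\label{eq:pk}
\pk=\Pi_0+\frac{a(pm-r)}{1-pa},\qquad \Pi_0:=2+m+\frac{\tau-1+a}{1-pa}.
\end{equation}

The expression for average peak AoI in \cite{zou} and \cite[Sec.~IV]{zou2} equals $\Pi_0$. Those derivations treat $P_{i-1}$ as independent of $K_{i-1}$, which replaces $r$ by $pm$. The same replacement enters their average AoI. However, a packet that took longer to compute is more likely to find the transmitter idle.

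\begin{theorem}\label{th:mean}
In the basic model with $\mu=1$, the two averages are given by \eqref{eq:av} and \eqref{eq:pk}. With $M_k=\E[P^ke^{-P}]$ and $v=1/(1+\lambda)$,
\begin{align*}
a&=\lambda vM_0, & r&=\lambda v\,[(1+pv)M_1+pM_2],\\
b&=\lambda v(vM_0+M_1), & \E[Ih(G)]&=\lambda v^2[(1+2pv)M_0+pM_1].
\end{align*}
Moreover $\Pi_0\le\pk<2\Pi_0$. Equality holds on the left if and only if $P$ is constant, and the factor $2$ is best possible.
\end{theorem}

\begin{IEEEproof}
The four expressions follow from $\E[I^ke^{-I}]=k!\lambda v^{k+1}$. The left inequality and its equality case follow from \eqref{eq:cheb}. The right inequality follows from
\[
a(pm-r)\le\tau<\tau-1+a+2(1-pa)\le(1-pa)\Pi_0 .
\]
For sharpness, let $\lambda=1/\epsilon$, and let $P=1/\epsilon$ with probability $\epsilon$ and $P=0$ otherwise. As $\epsilon\to0$, we have $a,p,\tau\to1$ and $r\to0$, so both ends of the display tend to $1$.
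\end{IEEEproof}

\section{Selecting the Computation Time}

\subsection{Determinacy in the Basic Model}

We write $P\le_{cx}P'$ if $\E[f(P)]\le\E[f(P')]$ for every convex $f$ for which the expectations exist. The means are then equal, so both laws lead to the same $\mu=1/g(m)$. Always $m\le_{cx}P$. Gamma laws with a common mean, as used in \cite{zou}, decrease in this order as the shape parameter grows.

\begin{theorem}\label{th:cx}
Consider the basic model with any $\lambda,\mu>0$ and computation times of finite variance.
\begin{enumerate}
\item[(a)] If $P\le_{cx}P'$, then
\[
\av(P')-\av(P)\ge\frac{\operatorname{Var}(P')-\operatorname{Var}(P)}{16\tau}.
\]
\item[(b)] If $P$ is not constant, then $\pk(P)>\pk(m)$.
\item[(c)] There are bounded $P\le_{cx}P'$ with $\pk(P')<\pk(P)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take $\mu=1$. The metrics are nonlinear in the law of $P$, so we differentiate along mixtures, as is done with local utility functions in \cite{machina}. For $\epsilon\in[0,1]$, mix the laws of $P$ and $P'$ with weights $1-\epsilon$ and $\epsilon$. Along this path $m$ and $\tau$ are constant and the $M_k$ are affine. Write $Lf=\E[f(P')]-\E[f(P)]$ for the two end laws; all other expectations refer to the mixture. With $y=I+x$, and $\E_I$ the average over $I$,
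\[
\dot a=L\,\E_I[e^{-y}],\qquad \dot b=L\,\E_I[ye^{-y}],\qquad \dot p=\frac{\dot a+p\dot b}{1-b}=\frac{L\,\E_I[h(y)]}{1-b},
\]
where $L$ acts on the variable $x$.

\emph{(a)} Put $\kappa=\E[(I+bP)Ge^{-G}]/(1-b)\ge0$. Differentiating \eqref{eq:av} gives $\tau\,d\av/d\epsilon=L\phi$, where
\[
\phi(x)=\frac{x^2}{2}+\E_I\big[(m+ry)e^{-y}+(I+bx+\kappa)h(y)\big].
\]
It suffices to show that $\phi''\ge1/8$ on $[0,\infty)$. Then $\phi(x)-x^2/16$ is convex, and integration over $\epsilon$ proves (a).

Let $q=1-p$ and $\delta=2p-1$. We have $h'(y)=-(q+py)e^{-y}$ and $h''(y)=(py-\delta)e^{-y}$. Hence $\phi''(x)=\E_I[e^{-y}\Psi]$, where
\[
\Psi=e^y+(m-2r)+ry+(I+bx+\kappa)(py-\delta)-2b(q+py).
\]
We show that $\Psi\ge e^y/8$ in two cases.

\emph{Case $p\le1/2$.} Here $\delta\le0$, and $m\ge2r$ by \eqref{eq:cheb}. Thus
\[
\Psi\ge e^y-\tfrac2e(1+y)\ge(1-\tfrac2e)e^y\ge e^y/8 .
\]

\emph{Case $p>1/2$.} Let $w=\E[PGe^{-G}]$, so that $r\le b+pw$. By \eqref{eq:cheb},
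\[
m-2r\ge-\delta r/p\ge-\delta(b/p+w).
\]
The inequality $(1+y+y^2/2)e^{-y}\le1$ gives
\[
w+\kappa=\frac{\E[G^2e^{-G}]}{1-b}\le\frac{2(1-a-b)}{1-b}=2q .
\]
Also $0\le I+bx\le y$ and $\delta-py\le p(1-y)$, so $(I+bx)(py-\delta)\ge-y(1-y)^+$. Combining these bounds,
\[
\Psi\ge e^y-b(\delta/p+2q)-2q\delta-2by-y(1-y)^+ .
\]
Now $\delta/p+2q=4-1/p-2p\le4-2\sqrt2$ and $2q\delta=2q(1-2q)\le1/4$. Since $b\le1/e$,
\[
\Psi-\frac{e^y}{8}\ge\frac78\Big(1+y+\frac{y^2}{2}\Big)-\frac7{10}-\frac34y-y(1-y)^+ .
\]
The right side is positive for $y\ge1$. For $y\le1$ it equals $\frac7{40}-\frac78y+\frac{23}{16}y^2$, which is positive because its discriminant is negative.

\emph{(b)} We first show that $\Pi_0$ is nondecreasing along the path. The numerator $\tau-1+a=\E[G-1+e^{-G}]$ is positive, and $\dot a\ge0$. For the denominator,
\[
\frac{d(pa)}{d\epsilon}=2p\dot a+p^2\dot b=p\,L\,\E_I[(2+py)e^{-y}]\ge0,
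\]
because $(2+py)e^{-y}$ has second derivative $(2q+py)e^{-y}\ge0$. We apply this to the pair $m\le_{cx}P$ and use Theorem~\ref{th:mean} to get
\[
\pk(P)>\Pi_0(P)\ge\Pi_0(m)=\pk(m).
\]

\emph{(c)} By Theorem~\ref{th:mean}, $\pk$ is a smooth function of $(m,M_0,M_1,M_2)$ near $(0,1,0,0)$. Let the computation time equal a bounded variable $V\ge0$ with probability $\epsilon$, and $0$ otherwise. Then
\[
\pk=\pk(0)+\epsilon\E[\psi(V)]+O(\epsilon^2),\qquad \psi(x)=c_0+c_1x+(c_2+c_3x+c_4x^2)e^{-x},
\]
with constants that depend only on $\lambda$. Since $M_2$ enters only through $r$, we have $c_4=-\lambda vpa/(1-pa)<0$, evaluated at $P\equiv0$. Hence $\psi$ is strictly concave on $[x-1,x+1]$ for some large $x$. Obtain $P$ from $V\equiv x$ and $P'$ from $V=x\pm1$ with equal probabilities. Then $P\le_{cx}P'$, and $\pk(P')<\pk(P)$ for small $\epsilon$.
\end{IEEEproof}

\subsection{Tradeoff Between Average AoI and Average Peak AoI}

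By Theorem~\ref{th:cx}, only constant computation times can be optimal in the basic model. For these, the two metrics stay close to each other.

\begin{theorem}\label{th:ratio}
In the basic model with constant computation time,
\[
\av\le\pk\le c\,\av,\qquad c=\frac{1+\sqrt3}{2}.
\]
Both constants are best possible over $\lambda$, $\mu$ and $m$.
\end{theorem}

\begin{IEEEproof}
Take $\mu=1$, and put $u=1/\lambda$ and $\alpha=m/\tau$.

\emph{Lower bound.} We average over transmitted packets. Packet $i$ is transmitted if and only if $G_{i+1}>W_i$. Given this event and $W_i=W$, the difference $G_{i+1}-W$ is distributed as $(m-W)^++I$. The delivery therefore resets the age to $D$, after which it grows for a time $Y$, where
\[
D=m+W+S,\qquad Y=Z+S',\qquad Z=\big((m-W)^++I-S\big)^+ .
\]
Here $W,S,I,S'$ are independent, and $S,S'$ are unit exponentials. We have
\[
\pk=\E[D]+\E[Y],\qquad \av=\frac{\E[DY]+\E[Y^2]/2}{\E[Y]}.
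\]
As functions of the independent pair $(W,S)$, $D$ is nondecreasing and $Y$ is nonincreasing. Applying Chebyshev's covariance inequality in each variable gives $\E[DY]\le\E[D]\E[Y]$.

Next, $\E[(Z-z)^+]\le(m+u)\Pr[Z>z]$ for all $z\ge0$, and integration gives $\E[Z^2]\le2\tau\E[Z]$. Deliveries are no more frequent than admissions, so $\tau\le\E[Y]=1+\E[Z]$. It follows that
\[
\E[Y^2]=\E[Z^2]+2\E[Z]+2\le2\E^2[Y],
\]
and hence $\av\le\pk$.

\emph{Upper bound.} Since $r=pm$ and $a+bp=p$, equations \eqref{eq:av} and \eqref{eq:pk} become
\begin{equation}\label{eq:det}
\av=\tau\Big(1+\frac{\alpha^2}{2}\Big)+1+\frac{\E[Gh(G)]}{\tau},\qquad \pk=\tau(1+\alpha)+1+R,
\end{equation}
where $R=a+pa(\tau-1+a)/(1-pa)$. From $a=e^{-m}/(1+u)\le1/(1+\tau)$ we get $a(\tau-1+a)\le(1-a)^2$. With $a\le p\le1$, this yields
\[
R\le a+p(1-a)\le2p-p^2 .
\]

Let $I'$ be an independent copy of $I$. The size-biased version of $I$ is $I+I'$, and $h(y+y')\ge h(y)e^{-y'}$. Thus $\E[Ih(G)]=u\E[h(G+I')]\ge up/(1+u)$. Put $z=(1-c\alpha)^+$ and $x=zu/(1+u)$. Since $c\alpha\ge1-z$ and $c(1-\alpha)\ge z$,
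\[
\frac{c\,\E[Gh(G)]}{\tau}\ge p\Big(c\alpha+\frac{c(1-\alpha)}{1+u}\Big)\ge p(1-x).
\]
Using $(1+u)^2\ge4u$ and $u\le\tau$ in the last step, we obtain
\[
R-\frac{c\,\E[Gh(G)]}{\tau}\le p(1+x-p)\le\frac{(1+x)^2}{4}\le\frac13+x^2\le\frac13+\frac{\tau z^2}{4}.
\]
The identity $2c(c-1)=1$ gives $c(1+\alpha^2/2)-(1+\alpha)=(c-1)(1-c\alpha)^2$. As $c-1>1/3$,
\[
c\av-\pk\ge(c-1)(1+\tau z^2)-\frac13-\frac{\tau z^2}{4}>0 .
\]

\emph{Sharpness.} Fix $\alpha$ and let $\tau\to\infty$ in \eqref{eq:det}. Then $\pk/\av\to(1+\alpha)/(1+\alpha^2/2)$. This equals $1$ at $\alpha=0$ and $c$ at $\alpha=\sqrt3-1$.
\end{IEEEproof}

\begin{corollary}\label{cor:trade}
In the basic model, fix $\lambda$, a set of admissible means, and any positive function $g$. Allow all computation laws with an admissible mean and finite variance. Every minimizer of $\omega_1\av+\omega_2\pk$, with $\omega_1,\omega_2\ge0$ not both zero, is a constant. A minimizer of either metric is within a factor $c$ of the infimum of the other.
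\end{corollary}

\begin{IEEEproof}
The first claim follows from Theorem~\ref{th:cx}(a) and (b), which also show that both infima may be taken over constants. If $m_1$ minimizes $\av$, then $\pk(m_1)\le c\av(m_1)\le c\av(m)\le c\pk(m)$ for every admissible $m$. If $m_2$ minimizes $\pk$, then $\av(m_2)\le\pk(m_2)\le\pk(m)\le c\av(m)$.
\end{IEEEproof}

\subsection{Determinacy Under General Transmission Times}

We keep Poisson arrivals, and now let the transmission times be i.i.d.\ copies of $S>0$, independent of arrivals and computation times, with $\E[S^2]<\infty$.

This system also regenerates. Condition on the past at the start of a transmission. With a fixed positive probability, the idle time after the next computation exceeds the combined length of this transmission and the next. In that event the transmitter empties within two transmissions. The number of transmissions in a busy period thus has a geometric tail, and by Wald's identity the cycles between packets that find the transmitter idle have finite mean.

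The worst-case loss from replacing the computation time by its mean is
\[
\rho(S)=\sup_{\lambda>0,\ \E[P^2]<\infty}\frac{\av(\E[P])}{\av(P)} .
\]
Theorem~\ref{th:cx} says that $\rho(S)=1$ for exponential $S$. For highly variable $S$, two moments determine $\rho(S)$ to leading order.

\begin{theorem}\label{th:gen}
For every such $S$, with $\gamma=\E[S^2]/\E^2[S]$,
\[
\sqrt{\gamma/8}-\tfrac34\ \le\ \rho(S)\ \le\ \sqrt{\gamma/8}+8\gamma^{1/4}.
\]
\end{theorem}

\begin{IEEEproof}
Take $\E[S]=1$, and let $\nu$ be the rate of transmissions. It is also the fraction of time the transmitter is busy, so $\nu\le1/\max(1,\tau)$.

\emph{Estimates valid for every $P$.} By \eqref{eq:area}, $\av=A+1+\E[X_iW_i]/\tau$. Consider a transmission of packet $j$ that starts at $\sigma$ and lasts $S$. A packet $i$ that arrives during it has $W_i\le\min(S,\sigma+S-t)$ for all $t\in[t_{i-1},t_i]$. Summing over these packets,
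\[
\sum_iX_iW_i\le\int_{t_j}^{\sigma+S}\min(S,\sigma+S-t)\,dt=(\sigma-t_j)S+\frac{S^2}{2}.
\]
Here $S$ is independent of $\sigma-t_j$, and $\sigma-t_j\le P_j+G_{j+1}$. Per unit time, the first term therefore contributes at most $(m+\tau)/\tau\le2$. This gives
\begin{equation}\label{eq:sand}
A+1\le\av\le A+3+\nu\gamma/2 .
\end{equation}

An interval of length $x$ without a delivery in its interior contributes at least $x^2/2$ to the area under the age. Applied to transmissions, this gives $\av\ge\nu\gamma/2$. Applied to inter-delivery intervals, with the Cauchy--Schwarz inequality, it gives $\av\ge1/(2\nu)$. Multiplying the two bounds, we have
\begin{equation}\label{eq:low}
\av\ge\nu\gamma/2,\qquad \av\ge\sqrt\gamma/2 .
\end{equation}

\emph{Upper bound.} For a given mean, constant computation minimizes $A$. So \eqref{eq:sand} and $\av(P)\ge1$ give
\begin{equation}\label{eq:rat}
\frac{\av(m)}{\av(P)}\le3+\frac{\gamma}{2\max(1,\tau)\av(P)} .
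\end{equation}
If $\tau\ge\sqrt8$, this is at most $3+\sqrt{\gamma/8}$ by \eqref{eq:low}, which suffices since $\gamma\ge1$.

Suppose that $\tau<\sqrt8$, and consider the system with computation time $P$. Put $\ell=\gamma^{1/4}\ge1$ and $\theta=\Pr[G>\ell]\le\sqrt8/\ell$. Call packet $i$ \emph{marked} if $G_i>\ell$ and it finds the transmitter idle. Let $\eta$ be the rate of marked packets.

If $i$ is marked, both $i-1$ and $i$ are transmitted. A packet $i$ is counted twice in this way only if $i$ and $i+1$ are both marked. That requires $G_{i+1}>\ell$, which is independent of whether $i$ is marked. Hence $\nu\ge(2-\theta)\eta$.

An idle period that ends with an unmarked packet lasts at most $\ell$, and idle periods occur at rate at most $\nu$. Those that end with marked packets therefore fill a fraction $f\ge(1-\nu-\nu\ell)^+$ of the time. By the Cauchy--Schwarz inequality, they contribute at least $f^2/(2\eta)$ to $\av(P)$, in addition to the contribution of the transmissions. Since $f^2\ge1-2\nu(1+\ell)$,
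\begin{align*}
\av(P)&\ge\frac{\nu\gamma}{2}+\frac{1-\theta/2}{\nu}-2(1+\ell)\\
&\ge\sqrt{2\gamma}\,(1-\theta/2)-2(1+\ell)\ \ge\ \sqrt{2\gamma}-6\ell .
\end{align*}
Together with \eqref{eq:low}, this gives
\[
\frac{\gamma}{2\av(P)}=\sqrt{\frac\gamma8}\,\frac{\sqrt{2\gamma}}{\av(P)}\le\sqrt{\frac\gamma8}\Big(1+\frac{12\ell}{\sqrt\gamma}\Big)\le\sqrt{\frac\gamma8}+5\ell .
\]
Substitution in \eqref{eq:rat} proves the upper bound.

\emph{Lower bound.} Let $P=\Lambda:=\sqrt{2\gamma}$ with probability $\epsilon$, and $P=0$ otherwise. A \emph{burst} consists of a packet with computation time $\Lambda$ and the run of packets with computation time $0$ that follows it. Its size $N$ has mean $1/\epsilon$. Its packets arrive over a span $V$, which is a sum of $N-1$ exponentials of rate $\lambda$.

If three or more packets of a burst are transmitted, the second starts before the last packet of the burst arrives. The first of these transmissions then lasts at most $V$. The length of the first transmission to start at or after the beginning of the burst is independent of $(N,V)$. So the mean number of packets transmitted from a burst is at most
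\[
2+\E[N\ind{S\le V}].
\]
Because $S>0$, this tends to $2$ as $\lambda\to\infty$, by dominated convergence. Bursts occur at rate $\epsilon/\tau\le1/\Lambda$, and $A\to\epsilon\Lambda+\Lambda/2$. By \eqref{eq:sand},
\[
\limsup_{\lambda\to\infty}\av(P)\le\epsilon\Lambda+\frac\Lambda2+3+\frac\gamma\Lambda=\epsilon\Lambda+3+\sqrt{2\gamma}.
\]

With the constant computation time $m=\epsilon\Lambda$, each idle period of the transmitter has conditional mean at most $\tau=m+1/\lambda$. Thus $\nu\ge1/(1+\tau)$, and \eqref{eq:low} gives $\av(m)\ge\gamma/(2+2\tau)$. Letting $\lambda\to\infty$ and then $\epsilon\to0$, we conclude that
\[
\rho(S)\ge\frac{\gamma}{6+\sqrt{8\gamma}}\ge\sqrt{\gamma/8}-\frac34 .
\]
\end{IEEEproof}

\section{Numerical Results and Discussion}

The following values are computed from Theorem~\ref{th:mean} with $\lambda=\mu=m=1$. The last column is the average peak AoI expression of \cite{zou}.
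\begin{center}
\begin{tabular}{l|ccc}
Computation time & $\av$ & $\pk$ & $\Pi_0$\\ \hline
Constant & 3.45 & 4.24 & 4.24\\
Exponential & 3.74 & 4.40 & 4.36\\
$10$ with probability $0.1$, otherwise $0$ & 5.90 & 5.32 & 4.96
\end{tabular}
\end{center}
As an independent check, let $P$ be a unit exponential, $\mu=1$ and $\lambda\to\infty$. Then $a=1/2$, $b=1/4$, $p=2/3$ and $r=5/12$, so \eqref{eq:av} gives $173/48$. This is the value of \cite[eq.~(34)]{gong}, which was derived by a different method. Replacing $r$ by $pm$ would give $176/48$.

The constant in Corollary~\ref{cor:trade} is close to the best possible. Allow two means, $0$ and $m_0$, with $g(0)=1$ and $g(m_0)\to0$, and let $\lambda\to\infty$. The pairs $(\av,\pk)$ tend to $(2,2)$ and $(3m_0/2,2m_0)$. Taking $m_0$ just below $4/3$, or just above $1$, shows that optimizing either metric can cost a factor approaching $4/3$ in the other. The best constant in the corollary thus lies between $4/3$ and $c\approx1.366$; we have not determined it.

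The gain from random computation in Theorem~\ref{th:gen} is related to the known benefit of waiting when service times are highly variable \cite{yates,sun}. Rare long computations keep the transmitter idle and so reduce its exposure to very long transmissions. They do so without any feedback from the transmitter.

\section{Conclusions}

We derived the distributions of AoI and peak AoI in a computation--transmission tandem with renewal arrivals and computation-dependent phase-type transmissions. For Poisson arrivals and exponential transmissions, we corrected the known averages, proved that constant computation minimizes both, and bounded the tradeoff between them by $(1+\sqrt3)/2$. For Poisson arrivals and general independent transmissions of finite variance, the worst-case loss in average AoI from constant computation is $\sqrt{\gamma/8}$ to leading order as $\gamma$ grows.

\end{document}
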